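# A Short Energy Proof of Accelerated Local PageRank Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Luo, Xiao, Yang and Zhou showed that their algorithm AESP-PPR finds an $\epsilon$-approximate Personalized PageRank (PPR) vector at cost $\min\{\tilde O(m/\sqrt\alpha),\tilde O(R^2/(\sqrt\alpha\,\epsilon^2))\}$. Here $m$ is the number of edges, $\alpha$ is the damping factor, and $R$ measures the growth of the residual during the run. We give a short, self-contained proof for the same algorithm with the same parameters. The convergence theory of Catalyst, on which the original proof rests, is replaced by one application of the Cauchy–Schwarz inequality. The same inequality shows that a single-loop method needs only $O(\min\{m,1/\epsilon\}\log(8/\epsilon)/\sqrt\alpha)$ operations. This gives an elementary proof of the recent $R$-free bound, with no linear solver and no constrained subproblem.

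## 1 Introduction

Let $\mathcal G$ be a connected simple undirected graph with $m\ge1$ edges, adjacency matrix $A$ and degree matrix $D$. The PPR vector $\pi$ of a source node $s$ solves
$$\big(I-(1-\alpha)(I+AD^{-1})/2\big)\pi=\alpha e_s. \tag{1}$$
We call $\hat\pi$ an *$\epsilon$-approximation* if $\|D^{-1}(\hat\pi-\pi)\|_\infty\le\epsilon$. The task is to find one while reading little of the graph.

The push method of Andersen et al. [3] takes time $O(1/(\alpha\epsilon))$. Fountoulakis and Yang [8] asked whether a local method can have $1/\sqrt\alpha$ in place of $1/\alpha$. Huang et al. [9] obtained the bound quoted in the abstract by running pushes inside the Catalyst scheme [11]. Their proof passes through the general analysis of that scheme: an approximate descent inequality with a free parameter, a Lyapunov function built from auxiliary sequences, and a lemma for solving the resulting nonlinear recursion. Cui et al. [5] and Zhou [16] have since reached $\tilde O(1/(\sqrt\alpha\,\epsilon))$ with other algorithms. These use, respectively, fast solvers for diagonally dominant systems and a sequence of constrained subproblems.

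Our starting point is that the outer loop of AESP-PPR is a discrete damped wave equation. Taking the inner product of this equation with its velocity gives the accelerated rate and the effect of inexact solves at once. We use this observation twice.

- We reprove the main theorem of [9] for both of its inner solvers (Theorem 3.3). The proof occupies Appendices A.1–A.4 and invokes no outside result.
- We prove a bound with no $R$, and with $1/\epsilon$ in place of $1/\epsilon^2$, for a method with no inner solver (Theorem 3.5). The order of this bound is known [5, 16]; our contribution is the short proof. A reader who only wants some algorithm meeting the worst-case bound of [9] needs just Sections 2 and 3.4 and Appendices A.1 and A.5.

Appendix B discusses earlier work and the ideas taken from it.

## 2 Preliminaries

**Notations and definitions.** Node $u$ has degree $d_u$, and $\operatorname{vol}(S)=\sum_{u\in S}d_u$. Inner products and norms are *weighted by degree*:
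$$\langle x,y\rangle=\sum_u d_ux(u)y(u),\qquad \|x\|^2=\langle x,x\rangle,\qquad \|x\|_1=\sum_u d_u|x(u)|.$$
The norm $\|x\|_\infty$ is the usual maximum. Thus
$$\|x\|_\infty\le\|x\|\le\|x\|_1\le\sqrt{2m}\,\|x\|,\qquad \|x\|^2\le\|x\|_\infty\|x\|_1.$$
We write $M\succeq0$ if $M$ is self-adjoint and positive semidefinite for this inner product, and then set $\|x\|_M^2=\langle x,Mx\rangle$. The symbol $\tilde O$ hides logarithmic factors, all of which are explicit in our statements.

### 2.1 Problem reformulation and properties

Put
$$P=D^{-1}A,\qquad W=\tfrac12(I+P),\qquad L=\tfrac12(I-P),\qquad Q=\alpha I+(1-\alpha)L=\alpha W+L.$$
The operator $P$ is self-adjoint and increases neither $\|\cdot\|$ nor $\|\cdot\|_1$. Hence $W,L,Q$ commute, $W+L=I$, $0\preceq W,L\preceq I$, and $Q\succeq\alpha I$.

With $x^*=D^{-1}\pi$ and $b=e_s/d_s$, Eq. (1) becomes
$$Qx^*=\alpha b.$$
We seek $\hat x$ with $\|\hat x-x^*\|_\infty\le\epsilon$ and return $D\hat x$. We have $\|b\|_1=1$, and the series $x^*=\alpha\sum_{k\ge0}(1-\alpha)^kW^kb$ gives $\|x^*\|_1\le1$.

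Since $(Px)(u)$ is an average of entries of $x$, we have the maximum principle
$$|x(u)|=\|x\|_\infty\ \Longrightarrow\ x(u)\,(Qx)(u)\ge\alpha\, x(u)^2;\qquad\text{hence}\quad\|Qx\|_\infty\ge\alpha\|x\|_\infty. \tag{2}$$

### 2.2 An energy inequality for momentum iterations

The next lemma is the only fact about acceleration that we need.

**Lemma 2.1 (Energy inequality).** *Let $M,K\succeq0$, $\sigma\in(0,1)$ and $\theta=1-\sigma$. Fix a vector $z$ and define $E_t=\|v_t-\sigma z\|_M^2+\|x_t-z\|_K^2$. If*
$$x_t=\theta x_{t-1}+v_t,\qquad M(v_t-\theta v_{t-1})+Kx_t=(\sigma^2M+K)z-f_t,$$
*then*
$$E_t\le\theta\sqrt{E_tE_{t-1}}-\langle f_t,v_t-\sigma z\rangle, \tag{3}$$
*and consequently*
$$E_t\le\theta^2E_{t-1}-2\langle f_t,v_t-\sigma z\rangle. \tag{4}$$

## 3 Accelerated Evolving Set Processes via Energy

We first describe AESP-PPR, then bound its inner and outer loops and state the main theorem. The last subsection removes $R$.

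### 3.1 The nested process

In Sections 3.1–3.3, let $0<\alpha<1/2$ and $0<\epsilon<1/d_s$. Set
$$\sigma=\sqrt{\frac{\alpha}{1-\alpha}},\qquad \theta=1-\sigma,\qquad H=\sigma^2I+L=\frac{Q}{1-\alpha},$$
so that $Hx^*=\sigma^2b$. The schedule of [9] is
$$\Lambda=\ln\frac{400(1-\alpha^2)}{\alpha^2\epsilon^2},\qquad T=\Big\lceil\frac{\Lambda}{0.9\sigma}\Big\rceil,\qquad a_t^2=\frac{1+\alpha}{9(1-\alpha)}(1-0.9\sigma)^t.$$

**Algorithm 1 (AESP-PPR [9]).** Start from $x_0=y_0=0$. For stages $t=1,\dots,T$:

1. Set $z=y_{t-1}$ and maintain the residual $r=\sigma^2b+(1-\sigma^2)y_{t-1}-(I+L)z$. Let $C_t$ be the initial value of $\|r\|_1$, and let
$$\delta_t=\max\{a_t/\sqrt{2m},\ a_t^2/C_t\}\qquad(\delta_t=\infty\text{ if }C_t=0).$$
2. Call $u$ *active* if $|r(u)|\ge\delta_t$. While active nodes exist, *push* a nonempty set $U$ of them: $z\leftarrow z+\frac23r_U$, where $r_U$ equals $r$ on $U$ and $0$ elsewhere.
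3. Let $x_t$ and $r_t$ be the final $z$ and $r$. Stop if $\|\alpha b-Qx_t\|_\infty<\alpha\epsilon$. Otherwise set $y_t=x_t+\frac{1-\sigma}{1+\sigma}(x_t-x_{t-1})$.

Return $Dx_t$ for the last executed stage $t$.

This is Algorithm 2 of [9] after a change of coordinates. Their iterate is $D^{1/2}x_t$, their shift is $\eta=1-2\alpha$, and their other quantities are
$$D^{-1/2}\nabla h_t=-(1-\alpha)r,\qquad \varphi_t=\tfrac{1-\alpha}{2}a_t^2,\qquad \epsilon_t=(1-\alpha)\delta_t,\qquad C^0_{h_t}=(1-\alpha)C_t.$$
Their constant is $R=\max_tC_t/C_1\ge1$, where $C_1=\sigma^2$. All maxima are over executed stages.

### 3.2 Localized inner solvers

The solver LocGD takes $U$ to be the set of all active nodes, and each such push is one *sweep*. The solver LocAPPR keeps a first-in first-out queue, without repetitions, that contains all active nodes. It removes the first node and pushes it if it is still active. A sweep of LocAPPR processes the nodes that were in the queue when the sweep began.

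A push has *cost* $\operatorname{vol}(U)$, *mass* $\|r_U\|_1$ and *ratio* $\|r_U\|_1/\|r\|_1$. Let $\mathcal T_t$ and $\Gamma_t$ be the sums of the costs and of the ratios in stage $t$. As in [9], the time complexity is $\mathcal T=\sum_t\mathcal T_t$. Define
$$V_t=\mathcal T_t/\Gamma_t,\qquad B_t=C_t/\delta_t,$$
with $V_t=0$ if the stage makes no push. In the notation of [9], these are $\overline{\operatorname{vol}}(\mathcal S_t)/\overline\gamma_t$ and $C^0_{h_t}/\epsilon_t$.

**Lemma 3.1 (One stage).** *With either solver, stage $t$ terminates and $\|r_t\|\le a_t$. If it makes a push, then*
$$\mathcal T_t\le\min\big\{V_t(1+\tfrac32\ln B_t),\ \tfrac32B_t\big\},\qquad V_t\le\min\{B_t,5m\}.$$

### 3.3 Time complexity of AESP-PPR

The residual $r_t$ is exactly the forcing term of Lemma 2.1. This gives the outer-loop bound directly.

**Lemma 3.2 (Outer loop).** *For $t=0$ and for every executed stage $t$,*
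$$\|x_t-x^*\|\le6a_t/\sigma^2,\qquad \|H(x_t-x^*)\|\le9a_t/\sigma.$$

**Theorem 3.3 (Time complexity of AESP-PPR; Theorem 3.6 of [9]).** *Let $0<\alpha<1/2$ and $0<\epsilon<1/d_s$. With either solver, Algorithm 1 returns an $\epsilon$-approximation within $T=O(\Lambda/\sqrt\alpha)$ stages. With $V=\max_tV_t$ and $B=\max_tB_t$,*
$$\mathcal T\le T\min\big\{V(1+\tfrac32\ln B),\ \tfrac32B\big\},$$
*where*
$$V\le\min\{B,5m\},\qquad B=O\Big(\min\Big\{\frac m\alpha,\ \frac{R^2\Lambda^2}{\epsilon^2}\Big\}\Big).$$
*In particular, $\mathcal T=\tilde O(V/\sqrt\alpha)$ and*
$$\mathcal T\le\min\Big\{\tilde O\Big(\frac m{\sqrt\alpha}\Big),\ \tilde O\Big(\frac{R^2}{\sqrt\alpha\,\epsilon^2}\Big)\Big\}.$$

In place of $B$, the statement in [9] has $\max_tC^0_{h_t}/\epsilon_T$, with $\epsilon_T$ serving as the smallest threshold. The thresholds need not be monotone, so we read $\epsilon_T$ as $\min_t\epsilon_t$. Our $B$ is at most the resulting quotient.

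**Remark 3.4 (General sources).** Theorem 3.5 of [9] allows any source vector. After rescaling the source and $\epsilon$, its hypotheses become $\|b\|_1=1$ and $\|b\|_\infty\ge\epsilon$, which is all our proofs use. Its two stagewise cost bounds follow by summing, or multiplying, inequality (6) below over all pushes.

That theorem states $V_t\le2m$ where we have $5m$. For LocGD the constant $2$ holds, because $\|r\|_1\le\|r_U\|_1+\delta_t(2m-\operatorname{vol}(U))$. For LocAPPR it fails for some starting residuals: on a single edge, pushing the first node of $r=(\delta_t,-1.3\delta_t)$ ends the stage with $V_t=2.3$. The constant does not affect the asymptotic bounds.

### 3.4 Removing the constant $R$

Algorithm 1 controls only the size of $r_t$. If $r_t$ also has the sign of the velocity, it acts as friction, and Lemma 2.1 then bounds the work as well as the error. Soft thresholding provides this sign.

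In this subsection, let $\alpha,\epsilon\in(0,1)$ and reset the parameters to
$$\sigma=\sqrt\alpha,\qquad\theta=1-\sigma,\qquad N=\lceil\sigma^{-1}\ln(8/\epsilon)\rceil,\qquad\lambda_t=\alpha\max\{\theta^t,\epsilon/2\}.$$

**Algorithm 2.** Start from $x_0=v_0=0$. For $t=1,\dots,2N$, compute
$$\begin{aligned}
g_t&=\alpha b+\theta(Wv_{t-1}-Lx_{t-1}),\\
v_t&=\operatorname{sign}(g_t)\max\{|g_t|-\lambda_t,0\}\quad\text{(entrywise)},\\
x_t&=\theta x_{t-1}+v_t.
\end{aligned}\tag{5}$$
Return $D\hat x$, where $\hat x=Wv_{2N}/\sigma+Lx_{2N}$.

**Theorem 3.5 (Time complexity without $R$).** *Algorithm 2 returns an $\epsilon$-approximation, and the sets $S_t=\operatorname{supp}(v_t)$ satisfy $\sum_{t=1}^{2N}\operatorname{vol}(S_t)\le16N/\epsilon$. It can be run with*
$$O\Big(\frac{\min\{m,1/\epsilon\}}{\sqrt\alpha}\log\frac8\epsilon\Big)$$
*arithmetic operations, degree and neighbor queries, and dictionary operations in total.*

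Implementing the dictionaries by balanced search trees costs one more logarithmic factor.

## 4 Conclusions and Discussions

One energy inequality proves the bound for AESP-PPR and the stronger $R$-free bound. Theorem 3.3 keeps the cost measure of [9], which charges for pushes only, whereas Theorem 3.5 charges for every operation. Both assume exact arithmetic.

We do not bound $R$ for Algorithm 1 itself. We also do not claim that the output of Algorithm 2 has the additional sign and support properties obtained in [5, 16].

## A Missing Proofs

### A.1 Proof of Lemma 2.1

Put $\xi_t=x_t-z$ and $w_t=v_t-\sigma z$. The hypotheses become
$$w_t=\xi_t-\theta\xi_{t-1},\qquad M(w_t-\theta w_{t-1})+K\xi_t=-f_t.$$
Take the inner product of the second equation with $w_t$, using the first equation in the term with $K$:
$$E_t=\theta\big(\langle w_t,Mw_{t-1}\rangle+\langle\xi_t,K\xi_{t-1}\rangle\big)-\langle f_t,w_t\rangle.$$
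Cauchy–Schwarz gives (3). Then $2\theta\sqrt{E_tE_{t-1}}\le E_t+\theta^2E_{t-1}$ gives (4). ∎

### A.2 Proof of Lemma 3.1

The case $C_t=0$ is trivial. Since $\frac23(I+L)=I-\frac13P$, a push first erases $r$ on $U$ and then adds $\frac13Pr_U$. A push of cost $\nu$, mass $p$ and ratio $\gamma$ therefore satisfies
$$\|r^{\rm new}\|_1\le\|r\|_1-\tfrac23p=(1-\tfrac23\gamma)\|r\|_1,\qquad p\ge\delta_t\nu. \tag{6}$$
Summing shows that the stage terminates with $\mathcal T_t\le\frac32B_t$. Also $\gamma\ge\delta_t\nu/C_t$, so $V_t\le B_t$. At termination $\|r_t\|_\infty<\delta_t$, so by the definition of $\delta_t$,
$$\|r_t\|^2\le\delta_t\|r_t\|_1\le\min\{2m\delta_t^2,\ \delta_tC_t\}\le a_t^2.$$

Just before the last push, $\|r\|_1\ge\delta_t$, and the earlier ratios sum to at least $\Gamma_t-1$. Multiplying (6) gives $\delta_t\le C_te^{-2(\Gamma_t-1)/3}$. Hence $\mathcal T_t=V_t\Gamma_t\le V_t(1+\frac32\ln B_t)$.

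Finally, consider a sweep of total cost $\nu\le2m$ and total mass $p\ge\delta_t\nu$. Every node is inactive at some moment of the sweep: at its start, on leaving the queue, or on being erased. The erasures and additions have total $\|\cdot\|_1$-norm at most $\frac43p$. So $\|r\|_1\le2m\delta_t+\frac43p$ at the start of the sweep, and by (6) before each of its pushes. Its ratios therefore sum to at least
$$\frac{p}{2m\delta_t+4p/3}\ge\frac{\nu}{2m+4\nu/3}\ge\frac\nu{5m}.$$
Summing over sweeps gives $V_t\le5m$. ∎

### A.3 Proof of Lemma 3.2

Put $v_0=0$ and $v_t=x_t-\theta x_{t-1}$. The momentum rule says that $(1-\sigma^2)y_t=\theta(x_t+v_t)$. The definition of $r_t$ thus reads
$$v_t-\theta v_{t-1}+Lx_t=Hx^*-r_t.$$
Apply (3) with $M=I$, $K=L$, $z=x^*$ and $f_t=r_t$, and write $\xi_t=x_t-x^*$. Since $\|r_t\|\le a_t$ and $\|\xi_t-\theta\xi_{t-1}\|=\|v_t-\sigma x^*\|\le\sqrt{E_t}$, we obtain
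$$\sqrt{E_t}\le\theta\sqrt{E_{t-1}}+a_t,\qquad\|\xi_t\|\le\theta\|\xi_{t-1}\|+\sqrt{E_t}.$$
Initially $E_0=\sigma^2\langle b,x^*\rangle\le1$ and $\|\xi_0\|\le1$, while $a_0\ge1/3$. Moreover $\theta a_{t-1}\le\sqrt\theta\,a_t\le(1-\sigma/2)a_t$. Induction gives
$$\sqrt{E_t}\le3a_t/\sigma,\qquad\|\xi_t\|\le6a_t/\sigma^2.$$
As $L^2\preceq L$, we also get $\|H\xi_t\|\le\sigma^2\|\xi_t\|+\sqrt{E_t}\le9a_t/\sigma$. ∎

### A.4 Proof of Theorem 3.3

*Accuracy.* If the stopping test succeeds, (2) gives $\|x_t-x^*\|_\infty<\epsilon$. Otherwise all $T$ stages run. The schedule satisfies
$$a_T\le a_0e^{-\Lambda/2}=\sigma^2\epsilon/60, \tag{7}$$
so Lemma 3.2 gives $\|x_T-x^*\|_\infty\le\epsilon/10$.

*Cost.* By Lemma 3.1, it remains to bound $B_t$ for each executed stage. The initial residual of the stage is $H(x^*-y_{t-1})$. Its norm is $O(a_t/\sigma)$, by Lemma 3.2, the momentum rule and $a_{j-1}\le4a_j$. Hence $C_t=O(\sqrt m\,a_t/\sigma)$, and the two terms defining $\delta_t$ give
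$$B_t\le\frac{\sqrt{2m}\,C_t}{a_t}=O\Big(\frac m\sigma\Big)=O\Big(\frac m\alpha\Big),\qquad B_t\le\frac{C_t^2}{a_t^2}\le\frac{16R^2\sigma^4}{a_{t-1}^2}.$$
It now suffices to show that $a_{t-1}=\Omega(\sigma^2\epsilon/\Lambda)$.

Suppose first that $\sigma\Lambda>1$. The vector $x_{t-1}$ fails the stopping test; for $t=1$ this holds because $\|b\|_\infty\ge\epsilon$. So $\sigma^2\epsilon\le\|H(x_{t-1}-x^*)\|\le9a_{t-1}/\sigma\le9\Lambda a_{t-1}$.

Otherwise $\rho:=0.9\sigma\le1/\Lambda<1/2$, so $1-\rho\ge e^{-\rho-\rho^2}$. Since $t-1\le\Lambda/\rho$, we get $(1-\rho)^{t-1}\ge e^{-\Lambda-1}$. The equality in (7) then gives $a_{t-1}\ge\sigma^2\epsilon/(60\sqrt e)$. ∎

### A.5 Proof of Theorem 3.5

Put $r_t=g_t-v_t$. Then $\|r_t\|_\infty\le\lambda_t$, and $r_t=\lambda_t\operatorname{sign}(v_t)$ on $S_t$. Since $W+L=I$, the updates (5) give
$$W(v_t-\theta v_{t-1})+Lx_t=Qx^*-r_t. \tag{8}$$
We will use $Q=\sigma^2W+L$ and $\theta\lambda_{t-1}\le\lambda_t$.

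*Energy.* Multiply (8) by $Q$ and apply (4) with $M=QW$, $K=QL$, $z=x^*$ and $f_t=Qr_t$. At each node of $S_t$, the vector $r_t$ has maximal absolute value and the sign of $v_t$. Thus $\langle Qr_t,v_t\rangle\ge0$ by (2). Also $\langle Qr_t,x^*\rangle=\alpha\langle r_t,b\rangle\le\alpha\lambda_t$. Hence
$$E_t\le\theta^2E_{t-1}+2\sigma\alpha\lambda_t.$$
We have $E_0=\|Qx^*\|^2\le\alpha^2=\alpha\lambda_0$. Induction, together with $L^2\preceq QL$, gives
$$\|L(x_t-x^*)\|^2\le E_t\le2\alpha\lambda_t. \tag{9}$$

*Volume.* Substituting $Lx^*=\alpha(b-Wx^*)$ into (5) yields
$$g_t=\alpha(\sigma b+\theta Wx^*)+\theta Wv_{t-1}-\theta L(x_{t-1}-x^*).$$
The first term has $\|\cdot\|_1$-norm at most $\alpha$. Sum $d_u|g_t(u)|$ over $u\in S_t$, bounding the last term by Cauchy–Schwarz and (9):
$$\begin{aligned}
\|v_t\|_1+\lambda_t\operatorname{vol}(S_t)&\le\alpha+\|v_{t-1}\|_1+\sqrt{2\alpha\lambda_t\operatorname{vol}(S_t)}\\
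&\le2\alpha+\|v_{t-1}\|_1+\tfrac12\lambda_t\operatorname{vol}(S_t).
\end{aligned}$$
This telescopes to $\sum_{t=1}^{2N}\lambda_t\operatorname{vol}(S_t)\le8\alpha N$. Since $\lambda_t\ge\alpha\epsilon/2$, the volume bound follows.

*Accuracy.* We have $\theta^N\le\epsilon/8$, so $\lambda_t=\lambda:=\alpha\epsilon/2$ for $t\ge N$. Let $\bar x$ minimize $\frac12\|x-x^*\|_Q^2+\lambda\|x\|_1$, and put $\bar r=Q(x^*-\bar x)$. Optimality says that $\|\bar r\|_\infty\le\lambda$ and $\langle\bar r,\bar x\rangle=\lambda\|\bar x\|_1$. From (2), and by comparing the objective at $\bar x$ and at $0$, we get
$$\|\bar x-x^*\|_\infty\le\epsilon/2,\qquad\|\bar x-x^*\|_Q^2\le\|x^*\|_Q^2\le\alpha.$$
Apply (4) to (8) with $M=W$, $K=L$, $z=\bar x$ and $f_t=r_t-\bar r$, and call this energy $F_t$. For $t>N$,
$$\langle f_t,v_t-\sigma\bar x\rangle=\big(\lambda\|v_t\|_1-\langle\bar r,v_t\rangle\big)+\sigma\big(\lambda\|\bar x\|_1-\langle r_t,\bar x\rangle\big)\ge0,$$
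so $F_t\le\theta^2F_{t-1}$. The triangle inequality, $Q\succeq\alpha I$ and (9) give
$$\sqrt{F_N}\le\sqrt{E_N/\alpha}+\|\bar x-x^*\|_Q\le2\sigma.$$
Now $\hat x-\bar x=W(v_{2N}-\sigma\bar x)/\sigma+L(x_{2N}-\bar x)$. Since $W^2\preceq W$ and $L^2\preceq L$,
$$\|\hat x-\bar x\|\le2\sqrt{F_{2N}}/\sigma\le4\theta^N\le\epsilon/2.$$
Therefore $\|\hat x-x^*\|_\infty\le\epsilon$.

*Implementation.* Store $\theta^{-t}x_t$ and $\theta^{-t}g_t$ in dictionaries, starting from $g_1=\alpha b$. At step $t$, the first changes only on $S_t$. The second is updated by
$$g_{t+1}-\theta g_t=\sigma\alpha b+\theta\big(W(v_t-\theta v_{t-1})-Lv_t\big),$$
whose right side takes $O(1+\operatorname{vol}(S_t)+\operatorname{vol}(S_{t-1}))$ operations to form. A node outside both $S_t$ and the support of this right side has $|g_{t+1}(u)|\le\theta\lambda_t\le\lambda_{t+1}$, so it need not be examined. The output is formed by scanning the neighbors of $\bigcup_tS_t$ once. The total is $O(N+\sum_t\operatorname{vol}(S_t))$ operations. The volume bound and $\operatorname{vol}(S_t)\le2m$ finish the proof. ∎

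## B Related Work

**Local pushes and evolving sets.** Paying for pushes with residual mass is due to Andersen et al. [3], and the volume-to-ratio measure comes from Zhou et al. [17]. Algorithm 1 and Theorem 3.3 belong to Huang et al. [9]. Inequality (6) and the Hölder step in Lemma 3.1 follow their inner-loop arguments, merged here for the two solvers.

The main change is Lemma 3.2, which replaces their use of Catalyst [11] and all conversions between objective gaps and residuals. We also avoid taking the logarithm of the final residual, which may vanish. Finally, we bound the tolerance from below for the explicit $T$ in the algorithm, whereas the corresponding argument in [9] treats the least sufficient number of stages.

**Local algorithms and accelerations.** The regularized problem in Appendix A.5 is that of Fountoulakis et al. [7]. Martínez-Rubio et al. [12] solve it on growing supports, and Fountoulakis and Martínez-Rubio [6] study the limits of FISTA on it. Wei and Yang [15] obtain $\tilde O(1/\epsilon^2)$ by a short active-set argument that calls a nearly-linear-time solver for diagonally dominant systems. Cui et al. [5] refine that method to $\tilde O(1/(\sqrt\alpha\,\epsilon))$, and Li et al. [10] reach time almost linear in $1/\epsilon$. These results concern algorithms other than AESP-PPR.

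The closest precedent for Theorem 3.5 is the deterministic method of Zhou [16]. That work already combines decreasing regularization, two energies for one recurrence, and a flow argument for cumulative volume, and our proof shares this plan. Its stages are constrained by a box and a mass cap, are joined by repair steps, and use a threshold-reporting structure. Here the sign condition $\langle Qr_t,v_t\rangle\ge0$ and the schedule $\lambda_t\ge\theta\lambda_{t-1}$ make those devices unnecessary.

**Energy methods.** Testing a wave equation against its velocity is classical. The view of inertial proximal methods as damped oscillators appears in Alvarez and Attouch [2]. For a fixed threshold, (5) is Nesterov's method [13] with the proximal step on the auxiliary sequence, in the style of Auslender and Teboulle [4] and Tseng [14]. Adly and Attouch [1] study soft thresholding of a velocity as a form of dry friction.
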